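\documentclass[leqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newtheorem{asu}{Assumption}

\begin{document}

\title[Optimal nested integration for the expected information gain]{Optimal nested integration for the expected information gain in arbitrary parameter and data dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The expected information gain of an experiment is a nested integral, with an inner integral over the parameters and an outer integral over the data. Quasi-Monte Carlo estimators converge faster than Monte Carlo estimators for this problem, but their error bounds deteriorate with the data dimension. We prove that this dependence can be removed, and we determine the optimal work exponents. The setting is a uniform prior, Gaussian noise, and the Gevrey classes of forward models used for parametric partial differential equations, with weights decaying like $j^{-a}$. We construct a randomized estimator that reaches a tolerance $TOL$ with almost $TOL^{-1/(2a-1/2)}$ model evaluations, and a deterministic one that needs almost $TOL^{-1/(2a-1)}$. The constants depend on neither the parameter dimension nor the data dimension. All remaining work, including the outer integration, obeys the same bounds multiplied by the length of a data vector. Neither exponent can be improved, even for the non-nested problem of computing the prior mean of a scalar model. In contrast, double-loop estimators whose outer points are chosen independently of the model cannot beat the Monte Carlo rate uniformly in the data dimension.
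\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Bayesian experimental design ranks experiments by their expected information gain (EIG). Computing it requires an integral over $d_\theta$ parameters inside a logarithm, followed by an integral over $d_y$ observations. For experiments governed by partial differential equations (PDEs), both the unknown and the measurement may be discretized fields, so both dimensions may be very large. The double-loop Monte Carlo (MC) estimator \cite{Rya} reaches a tolerance $TOL$ with work $\mathcal{O}(TOL^{-3})$, and multilevel MC \cite{God} reduces this to $\mathcal{O}(TOL^{-2})$.

Bartuska, Carlon, Espath, Krumscheid, and Tempone \cite{Bar23} went below the MC exponent by using randomized quasi-MC (rQMC) points in both loops. Their rDLQMC estimator computes the EIG with work almost $TOL^{-4/3}$, and its multilevel version \cite{Bar24} needs almost $TOL^{-1}$. Median rQMC with importance sampling \cite{Bar26} gives higher algebraic orders. These results are for fixed dimensions. Kaarnioja and Schillings \cite{Kaa} obtained work almost $TOL^{-1}$ independently of $d_\theta$ for weighted Gevrey models, and higher orders for a periodic parametrization, but their constants grow exponentially in $d_y$. Chen, Helin, Hyv\"onen, and Suzuki \cite{Che} obtained first- and higher-order rates in the number of model evaluations. Their outer integral is computed at the MC rate and is left out of the cost. Appendix~F of \cite{Bar23} also anticipates bounds that explode with the outer dimension, and notes that the explosion was not seen numerically.

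This leaves two questions. Is the data dimension a real obstacle to integrating faster than MC? And what is the smallest work with which the EIG can be computed? The difficulty is that dimension-independent quadrature relies on variables of decreasing importance. Assumptions on the model provide such an ordering of the parameters, but they provide none for the components of the noise.

We answer both questions for the model class of \cite{Kaa}, with Gevrey index $\beta\geq1$ and weights $bj^{-a}$, $a>\beta$. Theorem~\ref{thm:main} shows that the optimal work exponents are
\[
\frac{1}{2a-1/2}\quad\text{(randomized)}\qquad\text{and}\qquad\frac{1}{2a-1}\quad\text{(deterministic)},
\]
uniformly in $d_\theta$ and $d_y$, and with the outer integration included. The randomized exponent is always below $2/3$. For $a=2$, for example, it is $2/7$. We know of no earlier bound on the total work that improves on $TOL^{-2}$ uniformly in $d_y$. Proposition~\ref{prop:fixed} shows that the rDLQMC estimator admits no such bound.

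The construction writes the EIG as a sum of increments. Each increment is a mixed difference of the EIGs of small discrete priors, and so it depends on the noise through only $TOL^{-o(1)}$ directions. The main step is to give every increment its own orthonormal basis of the data space, computed from rescaled interpolation coefficients of the model. In this basis, the noise variables inherit an ordering from the parameters, and the outer integral converges at the optimal rate \emph{relative to the size of the increment} (Proposition~\ref{prop:outer}).

Several ingredients come from earlier work. The increments follow the combination technique \cite{Gri} and the multivariate decomposition method \cite{Kuo}. For single integrals of holomorphic functions, Zech and Schwab \cite{Zec} used the symmetry of the prior to obtain the deterministic rate of almost $2a-1$, compared with almost $a$ for higher-order QMC \cite{Dic}. Our coefficient estimates are of the type surveyed in \cite{Coh}. Rotating Gaussian variables is a standard device in QMC \cite{Acw}, projections of the data are used for the EIG in \cite{Li}, and Taylor expansions are used for mixture entropies in \cite{Hub}. Sampling a remainder to gain half an order, and proving randomized lower bounds by averaging, go back to Bakhvalov; see \cite{Nov}. Our lower bound is a reduction from trace estimation, whose query complexity is studied in \cite{Wim}.

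Section~\ref{sec:overview} states the problem and the main result. Section~\ref{sec:nested} defines the estimators and analyzes their bias, statistical error, and work. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes. Three auxiliary estimates are proved in the appendices.

\section{Brief overview of the problem and the main result}\label{sec:overview}

\subsection{Expected information gain}
Let $\theta$ be uniform on $U=[-1,1]^{d_\theta}$. After whitening the noise, the data are
\[
Y=G(\theta)+Z,\qquad Z\sim\mathcal{N}(0,I_{d_y}),
\]
with $Z$ independent of $\theta$. The EIG is the mutual information between $\theta$ and $Y$. We write $|\cdot|$ for the Euclidean norm, and $v\cdot z=\sum_iv_iz_i$ without conjugation. For a multi-index, $|\mu|=\sum_j\mu_j$.

For a probability measure $\pi$ on $U$, define
\begin{equation}\label{eq:F}
f(t)=t\log t,\qquad \bar g_\pi(z)=\int e^{G\cdot z-G\cdot G/2}\di\pi,\qquad F_\pi(z)=\frac12\int G\cdot G\di\pi-f(\bar g_\pi(z)).
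\end{equation}
Under the prior $\pi$, the function $\bar g_\pi$ is the density of $Y$ with respect to the law of $Z$. The mutual information under this prior is therefore the nested integral $I(G,\pi)=\E[F_\pi(Z)]$. We write $EIG$ for its value at the uniform prior. For complex arguments with positive real part, $f$ is defined by the principal logarithm.

\begin{lem}[Stability]\label{lem:stab}
The map $\Psi(v)=(v\cdot v/2,\,e^{v\cdot Z-v\cdot v/2})$ from $\C^{d_y}$ to $\C\times L^2$ is holomorphic, and it is bounded on balls about zero uniformly in $d_y$. If $G$ and $G'$ are real models bounded by $2R$, then
\[
|I(G,\pi)-I(G',\pi')|\leq C_R\Big\|\int\Psi(G)\di\pi-\int\Psi(G')\di\pi'\Big\|.
\]
In particular, $|I(G,\pi)-I(G',\pi)|\leq C_R\sup_U|G-G'|$.
\end{lem}
\begin{proof}
The second component of $\Psi(v)$ is pointwise entire in $v$ and has norm $e^{|v|^2/2}$, which gives the first claim. Next,
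\[
|f(t)-f(t')|\leq|t-t'|(1+|\log t|+|\log t'|),\qquad \log^2t\leq t+1/t.
\]
Jensen's inequality gives $\E[\bar g_\pi(Z)+1/\bar g_\pi(Z)]\leq1+e^{4R^2}$, so the Cauchy--Schwarz inequality proves the displayed bound. By Cauchy's estimate, $\Psi$ is Lipschitz on balls, uniformly in $d_y$.
\end{proof}

\subsection{Model class and optimal work}
\begin{asu}[Weighted Gevrey regularity]\label{asu:G}
Let $R,b>0$ and $a>\beta\geq1$, and put $b_j=bj^{-a}$. For all multi-indices $\mu$, including $\mu=0$,
\[
\sup_U|\partial^\mu G|\leq R\,(|\mu|!)^\beta\,\boldsymbol b^\mu,\qquad\text{where }\boldsymbol b^\mu=\prod_jb_j^{\mu_j}.
\]
\end{asu}
This is the regularity condition in \cite[Assumption~4.1]{Kaa} with algebraically decaying weights. Nonincreasing weights in $\ell^p$, $p<1/\beta$, are covered with $a=1/p$. The standard example, with $\beta=1$, is a bounded linear observation of the solution of a uniformly elliptic PDE whose coefficient is affine in $\theta$, with $j$th term of size $\mathcal{O}(j^{-a})$ \cite{Coh,Kaa}.

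We count model evaluations and other operations separately. A point is passed to the model as a list of its nonzero coordinates. Real arithmetic, comparisons, elementary functions, and uniform or normal random draws have unit cost, and a symmetric eigenproblem of size $n$ costs $\mathcal{O}(n^3)$. The error of a randomized estimator is its root mean square error.

\begin{thm}[Optimal work for the EIG]\label{thm:main}
Let $r^\ast=2a-1/2$ for randomized estimators and $r^\ast=2a-1$ for deterministic estimators.
\begin{enumerate}
\item[(i)] Let $0<r<r^\ast$. For every $TOL\in(0,1)$, there is an estimator with error at most $TOL$ for all $G$ satisfying Assumption~\ref{asu:G} that uses at most
\[
C\,TOL^{-1/r}\ \text{ model evaluations}\qquad\text{and}\qquad C\,d_y\,TOL^{-1/r}\ \text{ other operations}.
\]
The constant $C$ depends only on $R,b,a,\beta,r$, and not on $d_\theta$ or $d_y$.
\item[(ii)] For $r>r^\ast$, no such estimator exists. This remains true if $d_y=1$, the evaluation points are chosen adaptively, and all other operations are free.
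\end{enumerate}
\end{thm}

\begin{cor}[Fixed parameter dimension]
Suppose that $\sup_U|\partial^\mu G|\leq R(|\mu|!)^\beta b_0^{|\mu|}$ for all $\mu$. Then the bounds in Theorem~\ref{thm:main}(i) hold for every $r>0$, with a deterministic estimator and a constant that depends on $d_\theta$ but not on $d_y$.
\end{cor}
\begin{proof}
Assumption~\ref{asu:G} holds for every $a>\beta$ with $b=b_0d_\theta^a$.
\end{proof}

\begin{rmk}[Noise level and discretization]
The constant $R$ bounds the whitened signal. Thus, Theorem~\ref{thm:main} is uniform over arbitrarily fine resolutions of a field observed in white noise of fixed intensity. It is not uniform as the noise tends to zero. Suppose that only approximations $G_h$ are available, that they satisfy Assumption~\ref{asu:G} uniformly, and that they have uniform error $\mathcal{O}(h^\eta)$ and cost $\mathcal{O}(h^{-\gamma})$. By Lemma~\ref{lem:stab}, the model evaluations then cost $\mathcal{O}(TOL^{-1/r-\gamma/\eta})$ in total.
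\end{rmk}

\section{Nested integration with adapted noise coordinates}\label{sec:nested}

\subsection{Estimator and notation}
Fix $\sigma\in(1/2,a-1/2)$. Choose $p$, then $\kappa\in(0,1)$, and then $\delta\in(0,1/2)$ such that
\begin{equation}\label{eq:par}
\frac1a<p<\frac1\beta,\qquad 2\sigma<\frac2p-1,\qquad \kappa ap>1,\qquad 1+2\delta<\kappa\min\Big\{a,\frac2p-1\Big\}.
\end{equation}
This is possible with $p$ close to $1/a$ and $\kappa$ close to $1$. Note that $p<1$. Set
\[
\lambda=\lceil\log_2(1/TOL)\rceil,\quad n_1=\lambda^\kappa,\quad n_0=\lceil\lambda^{(1+\kappa)/2}\rceil,\quad B=\lambda^{1/2+\delta},\quad s=\lceil2^{2\lambda/(a-1)}\rceil.
\]
It suffices to treat large $\lambda$. In this section and the appendices, constants $c,C>0$ and all asymptotic notation depend only on $R,b,a,\beta,\sigma,p,\kappa,\delta$. We write
\[
X\preceq X'\qquad\text{if}\qquad X\leq2^{o(\lambda)}X'.
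\]
A quantity is \emph{negligible} if it is $\mathcal{O}(2^{-A\lambda})$ for every $A>0$.

Setting $x_j=0$ for all $j>s$ changes $G$ by at most $R\sum_{j>s}b_j\leq C\,TOL^2$. By Lemma~\ref{lem:stab}, it changes the EIG by $o(TOL)$. We may thus assume that $d_\theta=s$, adding dummy variables if necessary. For $j>n_0$, define
\[
\ell_j=\lfloor\log_2(j/n_1)\rfloor,\qquad\rho_j=2^{a\ell_j},\qquad\text{and put}\quad\omega=bn_1^{-a}.
\]
From \eqref{eq:par}, we obtain
\begin{equation}\label{eq:small}
\ell_j\geq c\log\lambda,\qquad b_j\rho_j\leq\omega,\qquad\lambda\omega^p\to0,\qquad B\sqrt\lambda\,\omega\to0.
\end{equation}

\begin{lem}[Counting multi-indices]\label{lem:count}
Let $h=\mathcal{O}(\lambda)$. The number of multi-indices $(\alpha_j)_{j>n_0}$ with $\sum_j\ell_j\alpha_j\leq h$ is $\preceq2^h$, and each satisfies $|\alpha|=\mathcal{O}(\lambda/\log\lambda)$.
\end{lem}
\begin{proof}
At most $2^{\ell+1}n_1$ indices $j$ have $\ell_j=\ell$. For every $\epsilon>0$, the number in question is therefore at most
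\[
2^{(1+\epsilon)h}\prod_{j>n_0}\big(1-2^{-(1+\epsilon)\ell_j}\big)^{-1}\leq2^{(1+\epsilon)h}e^{C_\epsilon n_1}.
\]
This proves the first claim because $n_1=o(\lambda)$. The second follows from \eqref{eq:small}.
\end{proof}

\subsubsection*{Inner rules}
Let $Q_0$ be the unit mass at zero. For $l\geq1$, let $Q_l$ be the Clenshaw--Curtis rule with $2^l+1$ nodes for the uniform distribution on $[-1,1]$. These rules are nested, symmetric, and interpolatory, and their weights are positive \cite{Imh}. Put $k_0=0$, $k_1=1$, and $k_l=2^{l-2}+1$ for $l\geq2$. For $l\geq1$, every $Q_{l'}$ with $l'\geq l-1$ is exact up to degree $2k_l-1$, and $2^l+1\leq4k_l\leq4^{k_l}$.

Let $l_\ast$ be the smallest integer with $2^{l_\ast}\geq\lambda^{\beta+3}$. For a multi-index $\nu=(\nu_j)_{n_0<j\leq s}$, define a discrete prior and a height by
\[
\pi_\nu=Q_{l_\ast}^{\otimes n_0}\otimes\bigotimes_{n_0<j\leq s}Q_{\nu_j},\qquad h(\nu)=\sum_j\ell_jk_{\nu_j}.
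\]
Let $\Lambda_h=\{\nu:h(\nu)=h\}$ and $\Lambda=\bigcup_{h\leq\lambda}\Lambda_h$. Let $X_\nu$ be the set of nodes of $\pi_\nu$, and write $\fu=\supp\nu$. Since $l\mapsto k_l$ is injective and $n_0\log\lambda=o(\lambda)$, Lemma~\ref{lem:count} shows that for $h=\mathcal{O}(\lambda)$ and $\nu\in\Lambda_h$,
\begin{equation}\label{eq:sizes}
|\Lambda_h|\preceq2^h,\qquad|\fu|\leq\sum_{j\in\fu}2^{\nu_j}=\mathcal{O}(\lambda/\log\lambda),\qquad|X_\nu|\preceq1.
\end{equation}
The \emph{increment} associated with $\nu$ is
\begin{equation}\label{eq:Delta}
\Delta_\nu(z)=\sum_{e\in\{0,1\}^{\fu}}(-1)^{|e|}F_{\pi_{\nu-e}}(z).
\end{equation}
It involves only the values of $G$ on $X_\nu$. The differences are taken outside $f$, so every logarithm has a positive argument.

\subsubsection*{Noise coordinates}
Let $T_\mu$ denote the tensor product Chebyshev polynomials. For a polynomial $H=\sum_\mu v_\mu T_\mu$ with coefficients in $\R^{d_y}$ and a set $\fu$ of indices, define the rescaled coefficients
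\begin{equation}\label{eq:rescaled}
\tilde v_\mu=v_\mu\prod_{j\in\fu}(5\rho_j)^{\mu_j}.
\end{equation}
For $\nu\in\Lambda$, take $H$ to be the tensor product interpolant $G_\nu$ of $G$ on $X_\nu$, with $\fu=\supp\nu$, and form
\begin{equation}\label{eq:Sigma}
\Sigma_\nu=\sum_{\mu:\,\tilde v_\mu\neq0}|\tilde v_\mu|^{-p}\,\tilde v_\mu\tilde v_\mu^{\top}.
\end{equation}
The range of $\Sigma_\nu$ is the span of $G(X_\nu)$, and $\Delta_\nu(z)$ depends only on the projection of $z$ onto this span. We use coordinates in an orthonormal eigenbasis of the range, ordered by decreasing eigenvalue. If there are fewer than $n_0$ coordinates, we append dummy ones. Write $y$ for the first $n_0$ coordinates of $z$, and $\xi=(\xi_i)_{i>n_0}$ for the others. The coordinates of $G_\nu$ are denoted by $G_{\nu,i}$, and $\Xi$ denotes a standard normal vector in the $\xi$ variables.

\subsubsection*{Outer rules}
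In $y$, we use the truncated trapezoidal rule
\[
\cT[\phi]=\lambda^{-2n_0}\sum_{y\in\lambda^{-2}\mathbb{Z}^{n_0},\ |y|\leq B}\gamma_{n_0}(y)\phi(y),
\]
where $\gamma_{n_0}$ is the standard normal density. It has at most $(2B\lambda^2+1)^{n_0}\preceq1$ nodes. In $\xi$, we use a control variate. Let $P_{\nu,m}(y,\xi)$ be the part of the Taylor series of $\Delta_\nu(y,\cdot)$ at zero that consists of the monomials $\xi^\alpha$ with $\sum_i\ell_i\alpha_i\leq2m$. With independent copies $\Xi^{(n)}$ of $\Xi$, set
\[
D^{\rm det}_{\nu,m}=\cT\big[\E P_{\nu,m}(\cdot,\Xi)\big],\qquad D^{\rm ran}_{\nu,m}=D^{\rm det}_{\nu,m}+2^{-m}\sum_{n=1}^{2^m}\cT\big[(\Delta_\nu-P_{\nu,m})(\cdot,\Xi^{(n)})\big].
\]

\begin{dfn}[Estimators]\label{def:est}
For an integer $0\leq L\leq\lambda$, define
\[
I_{\rm det}=\sum_{h\leq L}\sum_{\nu\in\Lambda_h}D^{\rm det}_{\nu,L-h},\qquad
I_{\rm ran}=\sum_{h\leq L}\sum_{\nu\in\Lambda_h}D^{\rm ran}_{\nu,L-h}+\sum_{L<h\leq\lambda}\frac{|\Lambda_h|}{2^L}\sum_{n=1}^{2^L}D^{\rm ran}_{\nu^{(h,n)},0}.
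\]
Here, $\nu^{(h,n)}$ is uniform on $\Lambda_h$, empty sets $\Lambda_h$ are skipped, and all random draws are independent.
\end{dfn}

\subsection{Regularity of the increments}
The next two lemmas are proved in Appendices~\ref{app:cheb} and~\ref{app:proxy}.

\begin{lem}[Chebyshev coefficients]\label{lem:cheb}
The Chebyshev coefficients $\hat G_\mu$ of $G$ satisfy, for every multi-index $\alpha$,
\[
\sum_{\mu\geq\alpha}\Big(\frac{\mu!}{(\mu-\alpha)!}\,|\hat G_\mu|\Big)^p\leq\Big(C^{|\alpha|+1}(|\alpha|!)^\beta\boldsymbol b^\alpha\Big)^p.
\]
\end{lem}

\begin{lem}[Polynomial approximation]\label{lem:proxy}
Let $G^\circ$ be the sum of those terms $\hat G_\mu T_\mu$ for which $\sum_{j>n_0}\mu_j\leq\lambda$ and $\max_{j\leq n_0}\mu_j\leq\lambda^{\beta+1}$. Let $\pi_\infty$ be the product of $Q_{l_\ast}^{\otimes n_0}$ and the uniform distribution in the other variables. Then $\sup_U|G-G^\circ|$ and $|EIG-I(G^\circ,\pi_\infty)|$ are negligible.
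\end{lem}

The polynomial $G^\circ$ appears only in the analysis. For a set $\fu\subset(n_0,s]$ of indices, let
\[
U_\fu=\{x\in\C^s:\ |x_j|\leq\rho_j\text{ for }j\in\fu,\ \ x_j\in[-1,1]\text{ for }j\notin\fu\}.
\]

\begin{lem}[Rescaled coefficients]\label{lem:resc}
Let either $H=G^\circ$ and $|\fu|\leq\lambda$, or $H=G_\nu$ and $\fu=\supp\nu$ with $\nu\in\Lambda$. For $q\in\{0,1,2\}$ and $j\in\fu$, where $j$ plays no role if $q=0$, the coefficients \eqref{eq:rescaled} satisfy
\begin{equation}\label{eq:lp}
\sum_{\mu:\,\mu_j\geq q}|\tilde v_\mu|\leq\Big(\sum_{\mu:\,\mu_j\geq q}|\tilde v_\mu|^p\Big)^{1/p}\leq C\omega^q.
\end{equation}
Moreover, for $x\in U_\fu$ and $z\in\R^{d_y}$,
\begin{equation}\label{eq:pointwise}
\rho_j^q\,|\partial_j^qH(x)\cdot z|\leq2\sum_{\mu:\,\mu_j\geq q}|\tilde v_\mu\cdot z|,\qquad\rho_j^q\,|\partial_j^qH(x)|\leq C\omega^q.
\end{equation}
\end{lem}
\begin{proof}
On the nodes of $Q_l$ with $l\geq1$, the polynomial $T_n$ coincides with some $T_{n'}$ with $n'\leq\min\{n,2^l\}$. Also, $T_n(0)\in\{0,\pm1\}$. Hence, interpolation maps each $T_\mu$ to zero or to $\pm T_{\mu'}$ with $\mu'\leq\mu$. The same is true of the truncation that defines $G^\circ$.

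Let $\alpha$ be supported in $\fu$, and let $n=|\alpha|$. The subadditivity of $t\mapsto t^p$, Lemma~\ref{lem:cheb}, $b_j\rho_j\leq\omega$, and $\beta p<1$ give
\[
\sum_{\mu:\,\mu_\fu=\alpha}|\tilde v_\mu|^p\leq\prod_{j\in\fu}(5\rho_j)^{p\alpha_j}\sum_{\mu\geq\alpha}|\hat G_\mu|^p\leq C\,n!\,(C\omega^p)^n.
\]
For both choices of $H$, only $n\leq\lambda$ occurs. The number of such $\alpha$ with $\alpha_j\geq q$ is at most $(2\lambda)^{n-q}/(n-q)!$. Therefore,
\[
\sum_{\mu:\,\mu_j\geq q}|\tilde v_\mu|^p\leq C\omega^{pq}\sum_{n\geq q}(n+1)^2(C\lambda\omega^p)^{n-q}\leq C\omega^{pq}
\]
by \eqref{eq:small}. This proves \eqref{eq:lp}.

Finally, $|T_n(t)|\leq(2|t|+1)^n\leq(5\rho_j)^n$ for $|t|\leq2\rho_j$. Cauchy's estimate gives $\rho_j^q|T_n^{(q)}(t)|\leq2(5\rho_j)^n$ for $|t|\leq\rho_j$, and $T_n^{(q)}=0$ for $n<q$. Summing over $\mu$ proves \eqref{eq:pointwise}.
\end{proof}

The next lemma handles the logarithm. It keeps the inner integral in the right half-plane by a concentration argument, although the inner integrand may oscillate strongly on $U_\fu$.

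\begin{lem}[Mixed differences]\label{lem:mixed}
Let $\fu\subset(n_0,s]$ with $|\fu|=o(\lambda)$. For $j\in\fu$, let $\pi_j^0$ and $\pi_j^1$ be symmetric probability measures on $[-1,1]$ whose moments agree up to degree $2m_j-1$, and put $h=\sum_{j\in\fu}\ell_jm_j$. Let $\pi'$ be a probability measure in the other variables of $U$, and set $\pi^e=\pi'\otimes\bigotimes_{j\in\fu}\pi_j^{e_j}$. Let $U'$ consist of the points of $U_\fu$ whose coordinates outside $\fu$ lie in the support of $\pi'$.

Suppose that $\varphi,\psi,\chi$ are polynomials, that $\varphi$ has real coefficients, and that on $U'$,
\begin{equation}\label{eq:hyp}
\rho_j^q|\partial_j^q\varphi|\leq CB\omega^q\quad(q=0,1,2,\ j\in\fu),\qquad|\psi|\leq\tfrac14,\qquad|\chi|\leq C.
\end{equation}
Then each integral $\int e^{\varphi+\psi}\di\pi^e$ has positive real part, and
\[
\bigg|\sum_{e\in\{0,1\}^\fu}(-1)^{|e|}\Big\{\int\chi\di\pi^e-f\Big(\int e^{\varphi+\psi}\di\pi^e\Big)\Big\}\bigg|\preceq2^{-2ah}.
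\]
\end{lem}
\begin{proof}
For $t\in\C^\fu$ with $|t_j|\leq\rho_j$, let $x^t$ be obtained from $x$ by replacing $x_j$ with $t_jx_j$ for $j\in\fu$. Define
\[
J_e(t)=\int e^{(\varphi+\psi)(x^t)}\pi^e(\mathrm{d}x),\qquad J=\int e^{\varphi(x^0)}\di\pi'\in[e^{-CB},e^{CB}].
\]
Fix the coordinates outside $\fu$, and regard $V=\varphi(x^t)-\varphi(x^0)$ as a function of the independent variables $x_j\sim\pi_j^{e_j}$. These variables are centered. Switching them on one at a time and using Taylor's formula gives $|\E V|\leq C\lambda B\omega^2$. Changing one of them changes $V$ by at most $CB\omega$. The bounded differences inequality \cite{McD}, applied to the real and imaginary parts, yields
\[
\mathbb{P}(|V-\E V|>v)\leq4\exp\big(-cv^2/(\lambda B^2\omega^2)\big),\qquad v>0.
\]
By \eqref{eq:small}, both $\lambda B\omega^2$ and $\lambda B^2\omega^2$ tend to zero. Thus, $\E|e^V-1|=o(1)$, and
\[
\E|e^{V+\psi(x^t)}-1|\leq e^{1/4}-1+o(1)\leq\tfrac12.
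\]
Multiplying by $e^{\varphi(x^0)}>0$ and integrating with respect to $\pi'$ gives $|J_e(t)-J|\leq J/2$. Consequently,
\[
\Phi(t)=\sum_e(-1)^{|e|}\Big\{\int\chi(x^t)\pi^e(\mathrm{d}x)-f(J_e(t))\Big\}
\]
is holomorphic on the closed polydisc, where $|\Phi|\leq2^{|\fu|}e^{CB}\preceq1$.

If $e$ and $e'$ differ only in coordinate $j$, the moment condition shows that $J_e-J_{e'}$ vanishes to order at least $2m_j$ at $t_j=0$. So do $f(J_e)-f(J_{e'})$ and the corresponding difference for $\chi$. Hence, $\Phi(t)/\prod_jt_j^{2m_j}$ is holomorphic. The maximum principle gives
\[
|\Phi(1,\ldots,1)|\preceq\prod_{j\in\fu}\rho_j^{-2m_j}=2^{-2ah}.\qedhere
\]
\end{proof}

\subsection{Bias error analysis}
The following lemma is proved in Appendix~\ref{app:trap}.

\begin{lem}[Trapezoidal rule]\label{lem:trap}
The weights of $\cT$ sum to at most $2$. The difference $\cT[\E\Delta_\nu(\cdot,\Xi)]-\E\Delta_\nu(Z)$ is negligible, uniformly in $\nu\in\Lambda$.
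\end{lem}

\begin{prop}[Bias]\label{prop:bias}
The mean
\[
\bar I:=\E[I_{\rm ran}]=\sum_{\nu\in\Lambda}\cT[\E\Delta_\nu(\cdot,\Xi)]
\]
satisfies $|\bar I-EIG|=o(TOL)$.
\end{prop}
\begin{proof}
The formula for the mean follows from Definition~\ref{def:est}. Let $\Delta^\circ_\nu$ be the increment \eqref{eq:Delta} for the model $G^\circ$. The increments in $\Lambda$ contain $2^{\mathcal{O}(\lambda)}$ terms altogether. By Lemmas~\ref{lem:stab}, \ref{lem:proxy}, and~\ref{lem:trap}, it therefore suffices to bound
\[
I(G^\circ,\pi_\infty)-\sum_{\nu\in\Lambda}\E\Delta_\nu^\circ(Z).
\]
The sum of $\E\Delta^\circ_\nu(Z)$ over the box $\{\nu:\max_j\nu_j\leq N\}$ telescopes to $I(G^\circ,\pi_{(N,\ldots,N)})$. This tends to $I(G^\circ,\pi_\infty)$ as $N\to\infty$, by Lemma~\ref{lem:stab}. We bound the sum over the part of the box outside $\Lambda$, uniformly for large $N$.

For $\nu\notin\Lambda$, let $j$ be the largest index such that $(0,\ldots,0,\nu_j,\ldots,\nu_s)\notin\Lambda$. Let $l\geq1$ be the smallest integer such that
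\[
\nu^\ast=(0,\ldots,0,l,\nu_{j+1},\ldots,\nu_s)\notin\Lambda.
\]
Lowering $l$ by one gives an element of $\Lambda$, and $k_l\leq2k_{l-1}+1$. Thus, $\lambda<h(\nu^\ast)\leq2\lambda+\ell_s=\mathcal{O}(\lambda)$.

The indices $\nu$ that share a given $\nu^\ast$ have arbitrary entries before position $j$, an entry in $[l,N]$ at position $j$, and fixed entries after it. The sum of their increments telescopes to a mixed difference $S(z)$ over $\fu=\supp\nu^\ast$. This difference uses $Q_N$ in the variables $n_0<i<j$, the pair $(Q_N,Q_{l-1})$ in variable $j$, and the pairs $(Q_{\nu_i},Q_{\nu_i-1})$ in the other variables of $\fu$. It has the form in Lemma~\ref{lem:mixed}, with
\[
h=h(\nu^\ast),\qquad\chi=G^\circ\cdot G^\circ/2,\qquad\varphi=G^\circ\cdot z-\chi,\qquad\psi=0.
\]

We check \eqref{eq:hyp} for $z=Z$. By \eqref{eq:lp}, the sum $\sum_{\mu_i\geq q}|\tilde v_\mu\cdot Z|$ is at most $C\omega^q$ times a convex combination of absolute values of standard normal variables. Jensen's inequality for $t\mapsto e^{t^2/4}$ shows that it exceeds $B\omega^q$ with probability at most $2e^{-cB^2}$. By \eqref{eq:pointwise} and the product rule, \eqref{eq:hyp} thus holds outside an event of probability $C\lambda e^{-cB^2}$, which is negligible. Furthermore, $|f(t)|\leq1+t^2$ for $t>0$, so $\|S(Z)\|_{L^2}\leq C2^{|\fu|}$. The exceptional event therefore contributes a negligible amount, and $|\E S(Z)|\preceq2^{-2ah(\nu^\ast)}$.

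Summing over $\nu^\ast$ with \eqref{eq:sizes} gives a total of
\[
\preceq\sum_{h>\lambda}2^{h-2ah}\preceq2^{-(2a-1)\lambda}.
\]
This is $o(TOL)$ because $2a-1>1$.
\end{proof}

\subsection{Statistical error analysis}
We first show that the coordinates defined by \eqref{eq:Sigma} have decreasing importance on the whole complex set $U_\fu$. This set is where Lemma~\ref{lem:mixed} needs control, and it is the reason why the basis depends on $\nu$.

\begin{lem}[Decay in the noise coordinates]\label{lem:width}
For $\nu\in\Lambda$, $x\in U_\fu$, and $n\geq1$,
\[
\sum_{i\geq n}|G_{\nu,i}(x)|^2\leq Cn^{1-2/p}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:lp}, the $i$th largest of the norms $|\tilde v_\mu|$ is at most $Ci^{-1/p}$. Hence, $\Sigma_\nu$ is the sum of a matrix of rank at most $n$ and a positive semidefinite matrix with trace at most
\[
C\sum_{i>n}i^{-(2-p)/p}\leq Cn^{2-2/p}.
\]
By Weyl's inequality, the $2n$th eigenvalue of $\Sigma_\nu$ is at most this trace divided by $n$. Since also $\tr\Sigma_\nu\leq C$, the $n$th eigenvalue is at most $Cn^{1-2/p}$ for every $n$.

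Let $w$ be a real unit vector spanned by the eigenvectors with index at least $n$. By \eqref{eq:pointwise} and the Cauchy--Schwarz inequality,
\[
|G_\nu(x)\cdot w|^2\leq4\Big(\sum_\mu|\tilde v_\mu|^p\Big)\,w^\top\Sigma_\nu w\leq Cn^{1-2/p}.
\]
Taking the supremum over $w$ for the real and imaginary parts of $G_\nu(x)$ proves the claim.
\end{proof}

\begin{prop}[Relative accuracy of the control variate]\label{prop:outer}
For $h,m\leq\lambda$, $\nu\in\Lambda_h$, and $|y|\leq B$,
\[
\|\Delta_\nu(y,\Xi)\|_{L^2}\preceq2^{-2ah},\qquad\|(\Delta_\nu-P_{\nu,m})(y,\Xi)\|_{L^2}\preceq2^{-2ah-2\sigma m}.
\]
\end{prop}
\begin{proof}
Since $G=G_\nu$ on $X_\nu$, we may use $G_\nu$ in the definition of $\Delta_\nu$. Put
\[
\chi=\tfrac12G_\nu\cdot G_\nu,\qquad\varphi=\sum_{i\leq n_0}G_{\nu,i}\,y_i-\chi,\qquad\psi_\tau=\sum_{i>n_0}\tau^{\ell_i}G_{\nu,i}\,\Xi_i\quad(\tau\in\C).
\]
By \eqref{eq:pointwise}, $\varphi$ and $\chi$ satisfy \eqref{eq:hyp}. The function
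\[
\Gamma(\tau)=\Delta_\nu\big(y,(\tau^{\ell_i}\Xi_i)_{i>n_0}\big)
\]
is the mixed difference in Lemma~\ref{lem:mixed} with $\psi=\psi_\tau$ and $\pi^e=\pi_{\nu-e}$. We have $\Gamma(1)=\Delta_\nu(y,\Xi)$. The Taylor polynomial of $\Gamma$ at zero of degree $2m$, evaluated at $\tau=1$, equals $P_{\nu,m}(y,\Xi)$.

\emph{Step 1: $\psi_\tau$ is uniformly small with high probability.} Let $\mathcal{E}$ be the event that $|\psi_\tau(x)|\leq1/4$ for all $x\in U'$ and $|\tau|\leq2^\sigma$. For fixed $(x,\tau)$ in this set, the real and imaginary parts of $\psi_\tau(x)$ are centered normal variables. An index with $\ell_i=\ell$ satisfies $i\geq2^\ell n_1$. By Lemma~\ref{lem:width} and \eqref{eq:par}, their variances are at most
\[
C\sum_{\ell\geq1}2^{2\sigma\ell}(2^\ell n_1)^{1-2/p}\leq Cn_1^{1-2/p}\leq\lambda^{-1-2\delta}.
\]

On $U'$, the coordinates outside $\fu$ take at most $|X_\nu|$ values. For each of them, $\psi_\tau(x)$ is a polynomial in $(x_\fu,\tau)$. By \eqref{eq:sizes}, its degrees in the individual variables sum to at most $2\lambda$. Its maximum modulus is attained on the torus $|x_j|=\rho_j$, $|\tau|=2^\sigma$. Place $\lambda^2$ equispaced points on each circle. By Bernstein's inequality for trigonometric polynomials, the maximum on the torus is at most twice the maximum on the resulting grid. In total, there are at most $|X_\nu|\lambda^{2|\fu|+2}=2^{\mathcal{O}(\lambda)}$ grid points. A union bound gives
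\begin{equation}\label{eq:bad}
\mathbb{P}(\mathcal{E}^c)\leq2^{\mathcal{O}(\lambda)}\exp(-c\lambda^{1+2\delta})\leq\exp(-\lambda^{1+\delta}).
\end{equation}

\emph{Step 2: the bounds on $\mathcal{E}$.} On this event, Lemma~\ref{lem:mixed} shows that $\Gamma$ is holomorphic for $|\tau|\leq2^\sigma$, and that $|\Gamma|\preceq2^{-2ah}$ there. This bounds $\Gamma(1)$. By Cauchy's estimate,
\[
|(\Delta_\nu-P_{\nu,m})(y,\Xi)|\preceq2^{-2ah}\sum_{n>2m}2^{-\sigma n}\preceq2^{-2ah-2\sigma m}.
\]

\emph{Step 3: the contribution of $\mathcal{E}^c$.} From $|f(t)|\leq1+t^2$ and Jensen's inequality, we obtain $\|\Delta_\nu(y,\Xi)\|_{L^4}\leq2^{|\fu|}e^{CB}\preceq1$. To bound $P_{\nu,m}$, let
\[
W=1+\max_{x\in X_\nu}\sum_\ell\Big|\sum_{i:\,\ell_i=\ell}G_{\nu,i}(x)\Xi_i\Big|.
\]
At most $\lambda$ values of $\ell$ occur, and each inner sum is normal with variance at most $R^2$. Thus,
\[
\|W\|_{L^{8\lambda}}\leq1+C|X_\nu|^{1/(8\lambda)}\lambda^{3/2}\leq C\lambda^{3/2}.
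\]
For $|\tau|\leq1/(4W)$, we have $|\psi_\tau|\leq1/4$ on $X_\nu$. Each inner integral then differs from its positive value at $\tau=0$ by less than half that value. Hence, $\Gamma$ is holomorphic and $|\Gamma|\preceq1$ on this disc. Cauchy's estimate gives $|P_{\nu,m}(y,\Xi)|\preceq(4W)^{2\lambda}$, so $\|P_{\nu,m}(y,\Xi)\|_{L^4}\leq\lambda^{C\lambda}$.

By \eqref{eq:bad} and H\"older's inequality, the contribution of $\mathcal{E}^c$ to either $L^2$ norm is at most $\lambda^{C\lambda}\exp(-\lambda^{1+\delta}/4)$. This is negligible, and it is absorbed in the stated bounds because $h,m\leq\lambda$.
\end{proof}

\begin{prop}[Errors of the estimators]\label{prop:var}
For $0\leq L\leq\lambda$,
\[
|I_{\rm det}-\bar I|\preceq2^{-2\sigma L},\qquad\mathbb{V}[I_{\rm ran}]^{1/2}\preceq2^{-(2\sigma+1/2)L}.
\]
\end{prop}
\begin{proof}
The weights of $\cT$ are positive and sum to at most $2$, so the bounds of Proposition~\ref{prop:outer} remain valid after applying $\cT$. Using $|\Lambda_h|\preceq2^h$ and $2\sigma<2a-1$, we obtain
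\[
|I_{\rm det}-\bar I|\preceq\sum_{h\leq L}2^{h-2ah-2\sigma(L-h)}+\sum_{h>L}2^{h-2ah}\preceq2^{-2\sigma L}.
\]
Next, $\mathbb{V}[D^{\rm ran}_{\nu,m}]\preceq2^{-4ah-(4\sigma+1)m}$ for $\nu\in\Lambda_h$. Since $P_{\nu,0}$ does not depend on $\xi$, we have $D^{\rm ran}_{\nu,0}=\cT[\Delta_\nu(\cdot,\Xi^{(1)})]$, whose second moment is $\preceq2^{-4ah}$. By independence,
\[
\mathbb{V}[I_{\rm ran}]\preceq\sum_{h\leq L}2^{h-4ah-(4\sigma+1)(L-h)}+\sum_{h>L}2^{2h-4ah-L}\preceq2^{-(4\sigma+1)L},
\]
where we used $4\sigma+1<4a-1$.
\end{proof}

\subsection{Optimal work allocation}
\begin{prop}[Work]\label{prop:work}
Each estimator in Definition~\ref{def:est} can be computed with $\preceq2^L$ model evaluations and $\preceq d_y2^L$ other operations.
\end{prop}
\begin{proof}
Fix $\nu\in\Lambda$ and $m\leq\lambda$. We evaluate $G$ on $X_\nu$ and orthonormalize the values, using $|X_\nu|\preceq1$ evaluations and $\mathcal{O}(d_y|X_\nu|^2)$ operations. All later steps take place in dimension at most $|X_\nu|$. Interpolation and the diagonalization of $\Sigma_\nu$ have cost polynomial in $|X_\nu|$, which is $\preceq1$.

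Fix one of the $\preceq1$ nodes $y$ of $\cT$, and let $c_\alpha$ be the Taylor coefficients of $\Delta_\nu(y,\cdot)$. The odd moments of a normal variable vanish, so
\[
\E P_{\nu,m}(y,\Xi)=\sum_{\alpha:\ \sum_i\ell_i\alpha_i\leq m}c_{2\alpha}\prod_i(2\alpha_i-1)!!.
\]
By Lemma~\ref{lem:count}, this sum has $\preceq2^m$ terms. To compute $c_{2\alpha}$, evaluate \eqref{eq:F} and \eqref{eq:Delta} in the algebra of polynomials modulo all $\xi_i^{2\alpha_i+1}$. This algebra has dimension at most $3^{|\alpha|}\preceq1$. Once the constant term is separated, the exponential and logarithmic series terminate after $2|\alpha|$ terms. Each coefficient therefore costs $\preceq1$ operations.

For a sample $\Xi^{(n)}$, the value $P_{\nu,m}(y,\Xi^{(n)})$ is obtained in the same way from the univariate series of $\Gamma(\tau)$ modulo $\tau^{2m+1}$. This costs $\preceq1$ operations, as does evaluating $\Delta_\nu(y,\Xi^{(n)})$. Hence, $D^{\rm det}_{\nu,m}$ and $D^{\rm ran}_{\nu,m}$ require $\preceq1$ evaluations and $\preceq d_y+2^m$ operations.

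It remains to generate the indices. The multi-indices supported in an interval $\mathcal{J}$ are counted by height by the series $\prod_{j\in\mathcal{J}}\sum_{l\geq0}t^{\ell_jk_l}$. This product has $\mathcal{O}(\lambda)$ distinct factors, so repeated squaring computes it up to degree $\lambda$ in $\lambda^{\mathcal{O}(1)}$ operations. This gives $|\Lambda_h|$. Recursive bisection of $(n_0,s]$ with these counts produces the element of $\Lambda_h$ with any prescribed number. The recursion has depth $\mathcal{O}(\lambda)$, and at each depth at most $\lambda$ intervals carry positive height. Listing or sampling one index thus costs $\lambda^{\mathcal{O}(1)}$ operations.

Summing these costs over Definition~\ref{def:est}, with $|\Lambda_h|\preceq2^h$, proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $r'$ with $\max\{r,1\}<r'<r^\ast$. Then choose $\sigma\in(1/2,a-1/2)$ such that $r'<2\sigma+1/2$ in the randomized case, or $r'<2\sigma$ in the deterministic case. Let $L=\lceil\lambda/r'\rceil\leq\lambda$. By Propositions~\ref{prop:bias} and~\ref{prop:var}, the error is $o(TOL)$, uniformly in the model and both dimensions. Proposition~\ref{prop:work} gives the stated work because $2^{L+o(\lambda)}\leq C\,TOL^{-1/r}$. This proves the claim below a threshold $TOL_0$ that depends only on $R,b,a,\beta,r$. For larger tolerances, we use the estimator for $TOL_0$.
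\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section, $c_0=R\min\{1,b\}/2$, and constants depend only on $R$, $b$, and $a$.

\subsection{Arbitrary estimators}
The following proposition implies Theorem~\ref{thm:main}(ii).

\begin{prop}[Optimality of the exponents]\label{prop:lower}
Let $n$ be large, $d_y=1$, and $d_\theta=2n+1$. Consider an estimator that uses at most $n$ adaptively chosen model evaluations. Its worst-case error under Assumption~\ref{asu:G} is at least $cn^{-(2a-1)}$ if it is deterministic, and at least $cn^{-(2a-1/2)}/\log n$ if it is randomized.
\end{prop}
\begin{proof}
Let $N=2n$ and $x=(x_1,x')$. For an $N\times N$ matrix $A$, define
\[
q_A(x')=x'^\top Ax',\qquad G_A(x)=c_0x_1(1+q_A(x')).
\]
Call $A$ admissible if $\max_{i,j}|A_{ij}|\leq b_{N+1}^2$. For large $n$, we have $Nb_{N+1}\leq1/2$. An admissible $A$ then satisfies
\[
|q_A|\leq1/4,\qquad|\partial_jq_A|\leq b_{N+1},\qquad|\partial_i\partial_jq_A|\leq2b_{N+1}^2,
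\]
so $G_A$ satisfies Assumption~\ref{asu:G}.

Write $\mathcal{I}$ for mutual information, and let $\iota(t)=\mathcal{I}(\theta_1;tc_0\theta_1+Z)$. Differentiation under the integrals in \eqref{eq:F} shows that $\iota$ is smooth. The relation between mutual information and mean square error \cite{Guo} gives
\[
\iota'(1)=c_0^2\,\E\big[\mathbb{V}[\theta_1\mid c_0\theta_1+Z]\big]>0.
\]
By the chain rule, $EIG=\mathcal{I}(\theta';Y)+\E\,\iota(1+q_A(\theta'))$. Since $\theta_1$ and $\theta'$ are independent,
\[
0\leq\mathcal{I}(\theta';Y)\leq\mathcal{I}(\theta';Y\mid\theta_1)\leq\tfrac12c_0^2\,\E[q_A(\theta')^2].
\]
Moreover, $\E[q_A(\theta')]=\tr A/3$. For admissible $A$, it follows that
\begin{equation}\label{eq:trace}
\big|EIG-\iota(1)-\tfrac13\iota'(1)\tr A\big|\leq C\,\E_{\theta'}[q_A(\theta')^2].
\end{equation}
Given the evaluation points, let $\Pi$ be the orthogonal projector onto the complement of the span of their $x'$ components. Then $\tr\Pi\geq n$, the entries of $\Pi$ are bounded by one, and $q_\Pi$ vanishes at these points.

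\emph{Deterministic estimators.} Take the points used for $A=0$. The admissible matrices $\pm b_{N+1}^2\Pi$ produce the same evaluations and hence the same output. By \eqref{eq:trace}, their EIGs differ by at least $cnb_{N+1}^2-CN^2b_{N+1}^4\geq cn^{1-2a}$.

\emph{Randomized estimators.} Let the entries of $A$ be independent centered normal variables with standard deviation $\epsilon=b_{N+1}^2/\log N$. Fix the internal randomness of the estimator and run it on $G_A$. For inadmissible $A$, stop it after $n$ evaluations, with an arbitrary output if necessary.

An evaluation at $x$ reveals at most the Frobenius inner product of $A$ with $x'x'^\top$, and we may assume that it reveals this product. By successive conditioning, given all evaluations, $A$ is normal with covariance $\epsilon^2$ times the projector onto the orthogonal complement of these matrices. The complement contains $\Pi$, and $\tr\Pi/\|\Pi\|_{\rm F}\geq\sqrt n$. Thus, $\tr A$ is conditionally normal with variance at least $\epsilon^2n$. With probability at least $0.6$, the output therefore differs from $\iota(1)+\iota'(1)\tr A/3$ by at least $\iota'(1)\epsilon\sqrt n/6$.

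The matrix $A$ is admissible with probability tending to one. The right-hand side of \eqref{eq:trace} has mean at most $C\epsilon^2N^2=o(\epsilon\sqrt n)$, because $a>1$. Hence, with probability at least $1/2$, the matrix $A$ is admissible and the error is at least $c\epsilon\sqrt n$. Averaging over the internal randomness and applying Fubini's theorem gives an admissible $A$ with root mean square error at least $c\epsilon\sqrt n$.
\end{proof}

\begin{rmk}[Comparison with a single integral]
The model $c_0(1+q_A)$ has prior mean $c_0(1+\tr A/3)$. The same proof thus gives the same lower bounds for computing $\E[G(\theta)]$. In this class, the nested integral with any number of observations is no harder, in terms of the work exponent, than the mean of one scalar output.
\end{rmk}

\subsection{Outer points that do not depend on the model}
With an exact inner integral, the double-loop estimator of \cite{Bar23} has the form
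\begin{equation}\label{eq:DL}
I_{\rm DL}=-\frac{d_y}{2}-\frac1N\sum_{n=1}^N\log\int_Ue^{-|G(\theta^{(n)})+Z^{(n)}-G(x)|^2/2}\,\frac{\mathrm{d}x}{2^{d_\theta}}.
\end{equation}

\begin{prop}[MC barrier]\label{prop:fixed}
Suppose that each pair $(\theta^{(n)},Z^{(n)})$ has the law of $(\theta,Z)$, and that the joint law of the $N$ pairs does not depend on $G$. If $d_y\geq2N$, then there is a linear model satisfying Assumption~\ref{asu:G} for which the error of $I_{\rm DL}$ is at least $cN^{-1/2}$.
\end{prop}
\begin{proof}
Write $d=d_y$, and take $G(x)=c_0x_1w$ with $w$ uniform on the unit sphere of $\R^d$. The EIG does not depend on $w$. Up to a term independent of $w$, the $n$th logarithm in \eqref{eq:DL} equals $\phi_n(w\cdot Z^{(n)})$, where
\[
\phi_n(t)=\log\int_{-1}^1\exp\Big(c_0(x_1-\theta_1^{(n)})t-\tfrac12c_0^2(x_1-\theta_1^{(n)})^2\Big)\di x_1.
\]
The second derivative $\phi_n''$ is a variance. It is positive everywhere, and by compactness it is at least $c$ on $[-1/2,1/2]$.

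Condition on the outer points, and let $e_n=Z^{(n)}/|Z^{(n)}|$. By rotational symmetry about $e_n$, the projection of $w\mapsto\phi_n(w\cdot Z^{(n)})$ onto the spherical harmonics of degree two is $\zeta_nH_n$ for some $\zeta_n\in\R$, where
\[
H_n(w)=d(w\cdot e_n)^2-1,\qquad\E_w[H_nH_{n'}]=\frac{2d}{d+2}\Big((e_n\cdot e_{n'})^2-\frac1d\Big).
\]
The variable $t=w\cdot e_n$ has density proportional to $(1-t^2)^{(d-3)/2}$, and
\[
\big((1-t^2)^{(d+1)/2}\big)''=(d+1)(dt^2-1)(1-t^2)^{(d-3)/2}.
\]
Integrating by parts twice and using $\E_w[H_n^2]\leq2$, we obtain
\[
\zeta_n\geq\frac{|Z^{(n)}|^2}{2(d+1)}\,\E_w\Big[\phi_n''(w\cdot Z^{(n)})\big(1-(w\cdot e_n)^2\big)^2\Big]\geq0.
\]
The event that $|w\cdot Z^{(n)}|\leq1/2$ and $|Z^{(n)}|^2\geq d/2$ has probability bounded below uniformly in $d\geq2$. Hence, $\E[\zeta_n]\geq c$. Since all $\zeta_n$ are nonnegative and $d\geq2N$,
\[
\E_w\big[(I_{\rm DL}-EIG)^2\big]\geq\frac{2d}{(d+2)N^2}\bigg(\sum_n\zeta_n^2-\frac1d\Big(\sum_n\zeta_n\Big)^2\bigg)\geq\frac1{2N^2}\sum_n\zeta_n^2.
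\]
Averaging over the outer points gives a lower bound $c/N$, which must then hold for some fixed $w$.
\end{proof}

The proposition applies to scrambled nets, shifted lattices, and any other randomization with the correct marginals. For all of them, a guarantee that is uniform in $d_y$ requires $N\geq c\,TOL^{-2}$.

\section{Conclusion}\label{sec:conclusion}
For weighted Gevrey models with a uniform prior and Gaussian noise, the optimal work exponents for the EIG are $1/(2a-1/2)$ with randomization and $1/(2a-1)$ without it. The parameter dimension does not enter the work, and the data dimension enters only through the cost of vector operations. Model-independent outer points in the double-loop estimator cannot achieve this, whereas noise coordinates computed separately for each inner increment do.

The result concerns asymptotic complexity. The factors $TOL^{-o(1)}$ in our construction are large, we have not tracked the dependence on the noise level, and we make no claim about performance at practical tolerances. Gaussian priors and non-Gaussian noise are not covered. A natural next step is to combine the bases \eqref{eq:Sigma} with the rQMC rules of \cite{Bar23,Bar24,Bar26}.

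\appendix

\section{Proof of Lemma~\ref{lem:cheb}}\label{app:cheb}
For a smooth function $\phi$ on $[-1,1]$, let $c_n(\phi)=\frac2\pi\int_0^\pi\phi(\cos t)\cos(nt)\di t$. Integration by parts gives
\[
c_n(\phi)=\frac{c_{n-1}(\phi')-c_{n+1}(\phi')}{2n},\qquad n\geq1.
\]
After $k\leq n$ iterations, $c_n(\phi)$ is a linear combination of coefficients of $\phi^{(k)}$, with weights whose absolute values sum to at most $(n-k)!/n!$. Applying this in each variable yields
\begin{equation}\label{eq:coef}
|\hat G_\mu|\leq2^{|\supp\mu|}\,\frac{(\mu-\alpha')!}{\mu!}\,\sup_U|\partial^{\alpha'}G|,\qquad\alpha'\leq\mu.
\end{equation}

Fix an integer $k>1/p$. Write $\mu=\alpha+\eta$, set $\bar\eta_j=\min\{\eta_j,k\}$, and use \eqref{eq:coef} with $\alpha'=\alpha+\bar\eta$. We have $|\supp\mu|\leq|\alpha'|$ and $|\alpha'|!\leq2^{|\alpha'|}|\alpha|!\,|\bar\eta|!$. Thus,
\[
\frac{\mu!}{\eta!}|\hat G_\mu|\leq C^{|\alpha|+1}(|\alpha|!)^\beta\boldsymbol b^\alpha\cdot C^{|\bar\eta|}(|\bar\eta|!)^\beta\boldsymbol b^{\bar\eta}\,\frac{(\eta-\bar\eta)!}{\eta!}.
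\]
Because $kp>1$, the sum of $((\eta-\bar\eta)!/\eta!)^p$ over all $\eta$ with a given $\bar\eta$ is at most $C^{|\bar\eta|}$. Finally, $\bar\eta!\leq k^{|\bar\eta|}$ and the multinomial theorem give
\[
\sum_{\bar\eta}C^{|\bar\eta|}(|\bar\eta|!)^{\beta p}(\boldsymbol b^{\bar\eta})^p\leq\sum_{n\geq0}(n!)^{\beta p-1}\Big(Ck\sum_{j\geq1}b_j^p\Big)^n.
\]
The right-hand side does not depend on the dimensions. It is finite because $\beta p<1$ and $ap>1$.\qed

\section{Proof of Lemma~\ref{lem:proxy}}\label{app:proxy}
An index $\mu$ with $\sum_{j>n_0}\mu_j>\lambda$ dominates some $\alpha$ supported in $(n_0,s]$ with $|\alpha|=\lambda$, and $\mu!/(\mu-\alpha)!\geq\alpha!$. By Lemma~\ref{lem:cheb}, the norms of these coefficients sum to at most
\[
\sum_{\alpha}C^{\lambda+1}(\lambda!)^\beta\frac{\boldsymbol b^\alpha}{\alpha!}\leq C^{\lambda+1}(\lambda!)^{\beta-1}\Big(\sum_{j>n_0}b_j\Big)^\lambda\leq\big(C\lambda^{\beta-1-\kappa(a-1)}\big)^\lambda.
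\]
This is negligible because $\kappa a>1/p>\beta$ and $\kappa<1$.

For $j\leq n_0$, apply Lemma~\ref{lem:cheb} with $\alpha_j=\lambda$ and all other entries zero. The norms of the coefficients with $\mu_j>\lambda^{\beta+1}$ then sum to at most $C^\lambda\lambda^{\beta\lambda}(\lambda^{\beta+1}/2)^{-\lambda}$. This is also negligible, even after summing over $j$. Hence, $\sup_U|G-G^\circ|$ is negligible. By Lemma~\ref{lem:stab}, so is the change in the EIG when $G$ is replaced with $G^\circ$.

It remains to replace the uniform distribution with $Q_{l_\ast}$ in each variable $j\leq n_0$. Keep the other variables real. In $x_j$, the polynomial $G^\circ$ has degree at most $\lambda^{\beta+1}$ and is bounded by $2R$ on $[-1,1]$. By Bernstein's growth estimate, it is bounded by $2eR$ on the Bernstein ellipse with parameter $1+\lambda^{-\beta-1}$. The $n$th Chebyshev coefficient of $\Psi(G^\circ)$ in $x_j$ therefore has norm at most $C(1+\lambda^{-\beta-1})^{-n}$. The positive rule $Q_{l_\ast}$ is exact up to degree $\lambda^{\beta+3}$, so its error for $\Psi(G^\circ)$ is at most $C\lambda^{\beta+1}e^{-\lambda^2/2}$. We sum over $j\leq n_0$ and apply Lemma~\ref{lem:stab}.\qed

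\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
We use the following form of \cite[Theorem~5.1]{Tre}. Suppose that a function is holomorphic in $|\operatorname{Im}t|<\varrho$, tends to zero uniformly at infinity in this strip, and has $L^1$ norm at most $M$ on each horizontal line. Then the trapezoidal rule on $\R$ with step $\tau$ has error at most $2M/(e^{2\pi\varrho/\tau}-1)$.

By Poisson summation, the untruncated one-dimensional version of $\cT$ integrates $e^{vt}$ and $e^{vt+t^2/4}$, $v\in\R$, with a negligible relative error, uniformly in $v$. Their exact Gaussian means are $e^{v^2/2}$ and $\sqrt2e^{v^2}$. Taking $v=0$ in the first of these bounds the sum of the weights of $\cT$.

Since $2^{|\fu|}\preceq1$, it suffices to treat one term $F_{\pi}$ of $\Delta_\nu$, where $\pi=\pi_{\nu-e}$. Let one coordinate of $y$ lie in the strip $|\operatorname{Im}y_i|\leq\varrho=\min\{1,1/R\}$, and keep the other coordinates real. Every summand of $\bar g_\pi(y,\xi)$ then has argument in $[-1,1]$. Hence, $F_\pi$ is holomorphic in $y_i$, and $|F_\pi(y,\xi)|\leq C(1+\bar g_\pi(\operatorname{Re}y,\xi)^2)$. Jensen's inequality gives
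\begin{equation}\label{eq:envelope}
|\E F_\pi(y,\Xi)|\leq C+C\int\exp\Big(2\sum_{i\leq n_0}G_{\nu,i}(x)\operatorname{Re}y_i\Big)\pi(\mathrm{d}x),
\end{equation}
where $\sum_iG_{\nu,i}(x)^2\leq R^2$ on the support of $\pi$.

Replace the Gaussian integrals in $y$ with untruncated trapezoidal sums, one coordinate at a time. By \eqref{eq:envelope} and the preceding formulas, each step has $M\leq C$. The total error is thus at most $Cn_0e^{-c\lambda^2}$. For the omitted nodes, we use $\mathbf{1}_{\{|y|>B\}}\leq e^{(|y|^2-B^2)/4}$ together with \eqref{eq:envelope}. They contribute at most $C2^{n_0/2}e^{-B^2/4}$. Both quantities are negligible.\qed

\end{document}
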